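\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,upgreek}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\Hdf}{H_{\mathrm{df}}}
\newcommand{\piKL}{\widetilde\pi^{\KL}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Sharp Wasserstein certificates for dimension reduction\\ via a reverse Gelbrich inequality}
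\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dimensional logarithmic Sobolev inequality bounds the Kullback--Leibler (KL) error of dimension reduction using the moments and the Fisher information matrix $H(\pi)$ of the target $\pi$, and this bound is exact for Gaussian targets. We ask whether the same can be achieved in Wasserstein distance, and show that it can. Our main result is a comparison theorem: every cross-covariance of two jointly Gaussian vectors with covariances $H(\pi)^{-1}$ and $H(\nu)^{-1}$ is also attained by a coupling of $\pi$ and $\nu$, with no more mutual information. Neither log-concavity nor symmetry is assumed. The theorem extends to two groups of marginals, where it implies Grothendieck's inequality. It yields a sharp upper bound on the Wasserstein distance and on the entropic transport cost, complementing Gelbrich's lower bound. For dimension reduction we obtain a majorant and a minorant of the Wasserstein error which coincide for all Gaussian targets, and the exact worst-case error of data-free reduction in Bayesian inverse problems.
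\end{abstract}

\section{Introduction}\label{sec:intro}

A probability measure $\pi$ on $\R^d$ is much easier to sample when it departs from a reference measure $\mu$ in only a few directions. One then replaces it by a measure $\widetilde\pi(U_r,\ell_r)$ of the form
\begin{equation}\label{eq:ridge}
 \d\widetilde\pi(x)\propto \ell_r(U_r^\top x)\,\d\mu(x),
\end{equation}
where the \emph{features} $U_r\in\R^{d\times r}$ have orthonormal columns and $\ell_r\geq0$ is the \emph{profile}. The error is usually certified in KL divergence \cite{ZCLSM,CuiZahm,LCLMZ}. There are at least two reasons to also want a certificate in Wasserstein distance.
\begin{itemize}
\item In an inverse problem the parameter carries a physical norm. The KL divergence does not see this norm, whereas a transport distance can discount directions which are informed by the data but physically small.
\item As the observation noise vanishes, the KL error from discarding one informed direction diverges. The error on Lipschitz quantities of interest stays bounded.
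\end{itemize}

Let $\mu=\mcN(0,I_d)$, let $U_\perp$ be an orthonormal complement of $U_r$, and let $\piKL(U_r)$ be the KL-optimal measure of the form \eqref{eq:ridge}. Improving on Zahm et al.~\cite{ZCLSM}, Li, Cui, Li, Marzouk and Zahm \cite[Thm~2.4]{LCLMZ} used the dimensional logarithmic Sobolev inequality (LSI) to prove
\begin{equation}\label{eq:JKL}
 \Dkl(\pi\,\|\,\piKL(U_r))\leq \mcJ^\downarrow_\KL(U_r)
 =\frac{\tr(U_\perp^\top M(\pi)U_\perp)-(d-r)+\ln\det(U_\perp^\top H(\pi)U_\perp)}{2}.
\end{equation}
Here $M(\pi)$ is the second moment matrix and $H(\pi)$ the Fisher information matrix. They also showed that \eqref{eq:JKL} is an equality for every Gaussian target. A KL certificate can be converted to a Wasserstein certificate by a conditional Talagrand inequality, as is done by Baptista, Hosseini and Hsu \cite[Prop.~6.17]{BHH}. This conversion loses the exactness for Gaussians and inherits the divergence at small noise.

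Our question comes from a second reading of \eqref{eq:JKL}. Write $m(\pi)$ and $C(\pi)$ for the mean and covariance, and set
\[
 \gamma_\pi=\mcN\big(m(\pi),H(\pi)^{-1}\big),\qquad \Delta(\pi)=C(\pi)-H(\pi)^{-1}\succeq0 .
\]
Then $\mcJ_\KL^\downarrow(U_r)$ is the exact error for the target $\gamma_\pi$, plus $\frac12\tr(U_\perp^\top\Delta(\pi)U_\perp)$. This is the bound that convexity would give if $\pi$ were a convolution of $\gamma_\pi$ with another measure. In general it is not such a convolution, since $\pi$ may even have compact support. \emph{Does $\pi$ nevertheless behave like one in optimal transport?}

Theorem~\ref{thm:main} gives a positive answer for quadratic costs. Any jointly Gaussian coupling of $\gamma_\pi$ and $\gamma_\nu$ can be matched by a coupling of $\pi$ and $\nu$ with the same cross-covariance and no larger mutual information. The only property of $H(\pi)$ needed is that \eqref{eq:JKL} holds for all features, so the theorem transfers KL certificates to transport certificates. In Theorem~\ref{thm:gelbrich} we deduce
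\begin{equation}\label{eq:intro_gelbrich}
 W_2^2(\pi,\nu)\leq W_2^2(\gamma_\pi,\gamma_\nu)+\tr\Delta(\pi)+\tr\Delta(\nu),
\end{equation}
and the same bound for entropic transport. Gelbrich \cite{Gelbrich} bounds $W_2(\pi,\nu)$ from below by the distance between the moment-matched Gaussians, and \eqref{eq:intro_gelbrich} is the corresponding upper bound. It is an equality precisely for Gaussian pairs, and it is the best bound possible from the quantities involved.

For dimension reduction, Theorem~\ref{thm:exact} places the optimal Wasserstein error, in any Euclidean norm, between the values of two convex programs. These programs are identical when $\pi$ is Gaussian. In the data-free setting of Cui and Zahm \cite{CuiZahm}, Theorem~\ref{thm:datafree} shows that the leading eigenvectors of the diagnostic matrix $\Hdf$ achieve an expected squared Wasserstein error of at most
\begin{equation}\label{eq:intro_df}
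 2\sum_{k=r+1}^d\bigg(1-\frac1{\sqrt{1+\lambda_k(\Hdf)}}\bigg),
\end{equation}
and that this is the exact minimax error given $\Hdf$. Combining \cite{LCLMZ} with \cite{BHH} gives the larger quantity $\sum_{k>r}\ln(1+\lambda_k(\Hdf))$.

The closest earlier result to \eqref{eq:intro_gelbrich} is Fathi's symmetrized Talagrand inequality \cite{Fathi}, a form of the Blaschke--Santal\'o inequality, reproved stochastically in \cite{CFM}. It sees each measure through one entropy. Combined with the dimensional LSI it therefore produces a geometric mean where \eqref{eq:intro_gelbrich} has an arithmetic mean (Remark~\ref{rem:fathi}). When one marginal is Gaussian the problem is much easier: \eqref{eq:intro_gelbrich} can then be reached by Talagrand's triangular coupling \cite{Talagrand}, and dimensional and information-constrained versions of his inequality are in \cite{BGG,BWO}. For several marginals, Aras and Courtade \cite{AC} compare couplings with those of Gaussians of equal entropies, and Gaussian optimality in generalized Blaschke--Santal\'o inequalities is due to Nakamura and Tsuji \cite{NT1,NT2} and Courtade and Wang \cite{CW}.

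We borrow from \cite{NT1,NT2,CW} the doubling argument for centered measures, whose origins are in \cite{Lieb,GengNair}. We apply it to the conditional entropies that measure the error of dimension reduction, which permits matrix weights. We then identify the optimal Gaussians by geodesic convexity, a tool used for Brascamp--Lieb constants in \cite{SVY}. These two steps allow a single Gaussian $\gamma_\pi$ to serve for all costs and all partners $\nu$.

\subsection{Notations.}
We write $\mcP(\R^d)$ for the probability measures with a density, a finite second moment and a finite differential entropy $h$. Functionals of measures are applied to random vectors through their laws. A density $f$ has finite Fisher information if $\sqrt f\in W^{1,2}(\R^d)$, and then $H=4\int\nabla\sqrt f\,\nabla\sqrt f^{\,\top}\d x$. The Cram\'er--Rao inequality reads $H^{-1}\preceq C$. For $Q\succ0$ we put $\|x\|_Q^2=x^\top Qx$ and let $W_Q$ be the quadratic Wasserstein distance for this norm, with $W_2$ the case $Q=I_d$. The total correlation $\TC(X_1,\dots,X_n)$ is the KL divergence of the joint law from the product of its marginals. For $n=2$ it is the mutual information. We abbreviate $A_\perp=U_\perp^\top AU_\perp$, and $A_\perp^{-1/2}$ means $(A_\perp)^{-1/2}$. The nuclear norm is $\|\cdot\|_*$, eigenvalues $\lambda_k$ are in decreasing order, and $\uppi=3.14\ldots$

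\section{Transport Inequalities from KL Certificates}\label{sec:transport}

\subsection{Gaussian domination and the dimensional LSI}

Let $E\subseteq\R^d$ be the range of $U_\perp$, of dimension $k=d-r\geq1$. For $X\sim\pi\in\mcP(\R^d)$ define the normalized entropy along $E$ by
\[
 h_E(\pi)=h(U_\perp^\top X\mid U_r^\top X)-\tfrac k2\ln(2\uppi e).
\]
The measure $\piKL(U_r)$ has the marginal of $\pi$ on the features and the conditional law of $\mu$ given the features. For $\mu=\mcN(0,I_d)$ we therefore have the first of the identities
\begin{equation}\label{eq:hE}
 \Dkl(\pi\,\|\,\piKL(U_r))=\frac{\tr M(\pi)_\perp-k}{2}-h_E(\pi),
 \qquad h_E(\mcN(m,\Gamma))=-\frac12\ln\det(\Gamma^{-1})_\perp .
\end{equation}
We say that $\pi$ \emph{dominates} a matrix $\Gamma\succ0$ if
\[
 h_E(\pi)\geq h_E(\mcN(0,\Gamma))\quad\text{for every nonzero subspace }E .
\]
By \eqref{eq:hE}, this means that \eqref{eq:JKL}, with $\Gamma^{-1}$ in place of $H(\pi)$, holds for all features and all $0\leq r<d$. For invertible $L$, the difference $h_{LE}(LX+a)-h_E(X)$ depends only on $L$ and $E$. Hence $LX+a$ dominates $L\Gamma L^\top$ whenever $X$ dominates $\Gamma$. In this language the certificates of \cite{LCLMZ} take the following form.

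\begin{proposition}[Adapted from Theorems 2.4 and 2.8 in \cite{LCLMZ}]\label{prop:source}
Let $\E\|X\|_2^2<\infty$, let $\pi^Z$ be the law of $X$ given a random vector $Z$, and suppose that $\bar H=\E[H(\pi^Z)]$ is finite. Then $\E[h_E(\pi^Z)]\geq-\frac12\ln\det\bar H_\perp$ for every $E$. In particular, any $\pi\in\mcP(\R^d)$ with finite Fisher information dominates $H(\pi)^{-1}$.
\end{proposition}

\begin{proof}
The Euclidean dimensional LSI \cite{Stam,Dembo} states that $h_{\R^k}(\nu)\geq-\frac12\ln\det H(\nu)$ for measures $\nu$ on $\R^k$ with finite second moment and Fisher information. Apply it to the laws of $U_\perp^\top X$ given $(U_r^\top X,Z)$. Their Fisher information matrices average to $\bar H_\perp$, and $\ln\det$ is concave.
\end{proof}

\subsection{Matching Gaussian couplings}

Our main result is the following. It is proved in Appendix~\ref{app:coupling}.

\begin{theorem}\label{thm:main}
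Let $1\leq p<n$, and let $\pi_i\in\mcP(\R^{d_i})$ dominate $\Gamma_i$ for $i=1,\dots,n$. For every jointly Gaussian vector $(G_1,\dots,G_n)$ with $\Cov(G_i)=\Gamma_i$, there is a coupling $(X_1,\dots,X_n)$ of $\pi_1,\dots,\pi_n$ such that
\begin{gather*}
 \Cov(X_i,X_j)=\Cov(G_i,G_j)\quad\text{for all } i\leq p<j,\\
 \TC(X_1,\dots,X_n)\leq\TC(G_1,\dots,G_n).
\end{gather*}
One may take $\Gamma_i=H(\pi_i)^{-1}$ whenever $\pi_i$ has finite Fisher information.
\end{theorem}

For $n=2$ this locates the set of attainable cross-covariances $K=\Cov(X_1,X_2)$:
\[
 \begin{pmatrix}H(\pi_1)^{-1}&K\\K^\top&H(\pi_2)^{-1}\end{pmatrix}\succeq0
 \quad\Longrightarrow\quad K\text{ is attainable}\quad\Longrightarrow\quad
 \begin{pmatrix}C(\pi_1)&K\\K^\top&C(\pi_2)\end{pmatrix}\succeq0 .
\]
The second implication is immediate and underlies Gelbrich's bound.

\begin{remark}
The uniform law on $[-1,1]$ has entropy $\ln2$, so it dominates the scalar $2/(\uppi e)$. Given unit vectors $u_1,\dots,u_n$, Theorem~\ref{thm:main} provides random variables $X_i\in[-1,1]$ with $\E[X_iX_j]=\frac2{\uppi e}\langle u_i,u_j\rangle$ for $i\leq p<j$. Consequently
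\[
 \sum_{i\leq p<j}a_{ij}\langle u_i,u_j\rangle\leq\frac{\uppi e}2\max_{x\in[-1,1]^n}\sum_{i\leq p<j}a_{ij}x_ix_j
\]
for all real $a_{ij}$. This is Grothendieck's inequality, with a constant larger than Krivine's \cite{Krivine}. When both sums run over all $i<j$, the best constant grows like $\ln n$ \cite{AMMN}. The theorem therefore becomes false if one asks to match the covariances of all pairs.
\end{remark}

\subsection{The reverse Gelbrich inequality}

The proof of Theorem~\ref{thm:main} passes through an inequality for weighted entropies. For a $d\times d$ matrix $P\succeq0$, let $E_j$ be the span of $j$ leading eigenvectors, put $\lambda_{d+1}(P)=0$, and define
\begin{equation}\label{eq:SP}
 \mcS_P(\pi)=\sum_{j=1}^d\big(\lambda_j(P)-\lambda_{j+1}(P)\big)\,h_{E_j}(\pi).
\end{equation}
This does not depend on how ties are broken, and $\mcS_P(\pi)\geq0$ if $\pi$ dominates $I_d$. With two marginals and no constraint on information, the inequality reads as follows (see Appendix~\ref{app:consequences}).

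\begin{proposition}[Weighted symmetrized Talagrand inequality]\label{prop:weighted}
For $\pi\in\mcP(\R^{d_1})$, $\nu\in\mcP(\R^{d_2})$ and $B\in\R^{d_1\times d_2}$,
\[
 \max_{X_1\sim\pi,\ X_2\sim\nu}\tr\big(B^\top\Cov(X_1,X_2)\big)\geq\|B\|_*+\mcS_{(BB^\top)^{1/2}}(\pi)+\mcS_{(B^\top B)^{1/2}}(\nu).
\]
\end{proposition}

For centered measures and $B=I_d$ this is Fathi's inequality $W_2^2(\pi,\nu)\leq2\Dkl(\pi\|\mu)+2\Dkl(\nu\|\mu)$, with $\mu=\mcN(0,I_d)$.

For $\varepsilon>0$, let $\OT_\varepsilon(\pi,\nu)$ be the infimum of $\E\|X_1-X_2\|_2^2+\varepsilon\TC(X_1,X_2)$ over couplings, and let $\OT_0=W_2^2$. The next theorem is proved in Appendix~\ref{app:gelbrich}.

\begin{theorem}\label{thm:gelbrich}
Let $\pi,\nu\in\mcP(\R^d)$ have finite Fisher information. For every $\varepsilon\geq0$,
\begin{equation}\label{eq:entropic}
 \OT_\varepsilon(\pi,\nu)\leq\OT_\varepsilon(\gamma_\pi,\gamma_\nu)+\tr\Delta(\pi)+\tr\Delta(\nu).
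\end{equation}
In particular,
\begin{equation}\label{eq:gelbrich}
 W_2^2(\pi,\nu)\leq\|m(\pi)-m(\nu)\|_2^2+\tr C(\pi)+\tr C(\nu)-2\big\|H(\pi)^{-1/2}H(\nu)^{-1/2}\big\|_*,
\end{equation}
with equality if and only if both measures are Gaussian. Moreover, fix means $m_1,m_2$, covariances $C_1,C_2\succ0$ and matrices $F_i\succeq C_i^{-1}$. Over all pairs with these moments and with $H(\pi)\preceq F_1$, $H(\nu)\preceq F_2$,
\begin{equation}\label{eq:sharp}
 \sup W_2^2(\pi,\nu)=\|m_1-m_2\|_2^2+\tr C_1+\tr C_2-2\big\|F_1^{-1/2}F_2^{-1/2}\big\|_* .
\end{equation}
\end{theorem}

Gelbrich's lower bound is the right-hand side of \eqref{eq:gelbrich} with $H^{-1}$ replaced by $C$. As an example, let $\pi$ and $\nu$ be any two invertible linear images of a product of logistic laws. Then $H^{-1}=(9/\uppi^2)C$ for both. The two bounds place $\max\E\langle X_1,X_2\rangle$ between $0.91$ and $1$ times $\|C(\pi)^{1/2}C(\nu)^{1/2}\|_*$, in every dimension.

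\begin{remark}\label{rem:fathi}
Let $s_1,\dots,s_d$ be the singular values of $H(\pi)^{-1/2}H(\nu)^{-1/2}$. Optimizing Fathi's inequality over the variance of the reference, and bounding the two entropies by the dimensional LSI, gives \eqref{eq:gelbrich} with $d(s_1\cdots s_d)^{1/d}$ in place of $s_1+\dots+s_d$. As a single $s_j$ tends to zero, that bound degenerates to the cost of the independent coupling, even for Gaussians.
\end{remark}

\section{Dimension Reduction with the Wasserstein Distance}\label{sec:DR}

In this section $\pi\in\mcP(\R^d)$ has finite Fisher information, $1\leq r<d$, and $Q\succ0$ is arbitrary. We drop $\pi$ from $M$, $C$ and $H$. If $x$ is a whitened parameter, taking $Q$ to be the prior covariance measures errors in the original coordinates. The proofs are in Appendix~\ref{app:DR}.

\subsection{Explicit bounds for the KL-optimal profile}

We first certify the approximation $\piKL(U_r)$, for which no functional inequality is required of the reference.

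\begin{theorem}\label{thm:explicit}
Let $\mu$ have a smooth positive density $f_\mu$. Draw $X\sim\pi$, and then draw $X'$ from $\mu$ conditioned on $U_r^\top X'=U_r^\top X$. Assume that $\E\|X'\|_2^2$ and $H'=\E[\nabla\ln f_\mu(X')\nabla\ln f_\mu(X')^\top]$ are finite. Then
\begin{equation}\label{eq:general_ref}
 W_Q^2(\pi,\piKL(U_r))\leq\E\|X-X'\|_Q^2-2\big\|H_\perp^{-1/2}Q_\perp(H'_\perp)^{-1/2}\big\|_* .
\end{equation}
For $\mu=\mcN(0,I_d)$ the right-hand side equals
\begin{equation}\label{eq:JW}
 \mcJ_W(U_r)=\tr\big(Q_\perp(M_\perp+I_{d-r})\big)-2\big\|H_\perp^{-1/2}Q_\perp\big\|_*,
\end{equation}
and $\mcJ_W(U_r)\leq2\lambda_1(Q_\perp)\,\mcJ_\KL^\downarrow(U_r)$.
\end{theorem}

The quantity $2\lambda_1(Q_\perp)\mcJ_\KL^\downarrow(U_r)$ is what \eqref{eq:JKL} gives through the conditional Talagrand inequality, so \eqref{eq:JW} improves on that route for all targets, features and norms.

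\begin{remark}
The majorant \eqref{eq:JW} vanishes when $\pi$ has the form \eqref{eq:ridge}. For a non-Gaussian reference, \eqref{eq:general_ref} generally does not, because it retains the Cram\'er--Rao gap of $\mu$ along the discarded directions.
\end{remark}

\subsection{Two-sided bounds for the optimal profile}

Now let $\mu=\mcN(0,I_d)$. The best profile for $W_Q$ need not be the KL-optimal one, and an optimal coupling need not keep the features fixed. Both effects must be captured to obtain exactness for Gaussians. Put
\[
 Q_r=QU_r(U_r^\top QU_r)^{-1}U_r^\top Q,\qquad \bar Q=Q-Q_r,
\]
which are positive semi-definite. For $F\succeq C^{-1}$ define
\begin{multline}\label{eq:program}
 \mcJ_W(U_r;F)=\tr(\bar QM)+\tr Q_\perp\\
 +\min_{\substack{K\in\R^{d\times(d-r)}\\K^\top FK\preceq I}}
 \Big\{\tr\Big(Q_rK\big(I-K^\top(F-C^{-1})K\big)^{-1}K^\top\Big)-2\tr(U_\perp^\top QK)\Big\}.
\end{multline}
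The matrix being inverted equals $(I-K^\top FK)+K^\top C^{-1}K$, which is positive definite on the feasible set. It is also matrix concave in $K$. Since $\tr(LN^{-1}L^\top)$ is convex in $(L,N)$ and decreasing in $N\succ0$, the program \eqref{eq:program} is convex.

\begin{theorem}\label{thm:exact}
For $\mu=\mcN(0,I_d)$ and all features $U_r$,
\begin{equation}\label{eq:twosided}
 \mcJ_W(U_r;C^{-1})\leq\inf_{\ell_r}W_Q^2\big(\pi,\widetilde\pi(U_r,\ell_r)\big)\leq\mcJ_W(U_r;H)\leq\mcJ_W(U_r).
\end{equation}
If $\pi$ is Gaussian then $H=C^{-1}$, so the first two inequalities are equalities for all $U_r$ and $Q$.
\end{theorem}

These bounds use $m(\pi)$, $M(\pi)$ and $H(\pi)$, the same statistics as the two-sided KL certificate in \cite{LCLMZ}. Convexity holds for fixed $U_r$. We do not address the minimization over features here, except in the following setting, where it is explicit.

\subsection{Application to data-free reduction of inverse problems}

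Let $X\sim\mu=\mcN(0,I_d)$, and let the data $Y$ have a smooth positive likelihood $x\mapsto\ell^y(x)$. Denote the posterior by $\pi^Y$ and its KL-optimal approximation by $\widetilde\pi^{\KL,Y}(U_r)$. The features are chosen before $Y$ is observed, from the matrix
\[
 \Hdf=\E\big[\nabla_x\ln\ell^Y(X)\,\nabla_x\ln\ell^Y(X)^\top\big],
\]
which we assume finite. The profile may depend on $Y$.

\begin{theorem}\label{thm:datafree}
For all features $U_r$,
\begin{equation}\label{eq:datafree}
 \E_Y\big[W_Q^2(\pi^Y,\widetilde\pi^{\KL,Y}(U_r))\big]\leq2\tr Q_\perp-2\big\|(I_d+\Hdf)_\perp^{-1/2}Q_\perp\big\|_* .
\end{equation}
For $Q=I_d$, the $r$ leading eigenvectors of $\Hdf$ give the bound \eqref{eq:intro_df}. Moreover, over all models with a given matrix $\Hdf$,
\[
 \max_{\text{models}}\ \inf_{U_r}\ \E_Y\Big[\inf_{\ell_r}W_2^2\big(\pi^Y,\widetilde\pi(U_r,\ell_r)\big)\Big]
 =2\sum_{k=r+1}^d\bigg(1-\frac1{\sqrt{1+\lambda_k(\Hdf)}}\bigg),
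\]
and the maximum is attained by a linear Gaussian model.
\end{theorem}

\begin{remark}
Suppose that $Q$ and $\Hdf$ share an eigenbasis, with paired eigenvalues $q_k$ and $\lambda_k$. In \eqref{eq:datafree}, discarding the $k$-th eigenvector costs $2q_k(1-(1+\lambda_k)^{-1/2})$. This is about $q_k\lambda_k$ for a weakly informed direction, and it never exceeds $2q_k$, however small the noise.
\end{remark}

\appendix

\section{Auxiliary Matrix Inequality}\label{app:matrix}

Fix $d_1,\dots,d_n$ and $p$ as in Theorem~\ref{thm:main}, and let $N=\sum_id_i$. ``Block diagonal'' refers to these $n$ blocks. Write $X_{\leq p}=(X_1,\dots,X_p)$ and $X_{>p}=(X_{p+1},\dots,X_n)$. Fix a matrix $B$ of matching size, and define
\[
 \val(X)=\E\langle X_{\leq p},BX_{>p}\rangle-\TC(X_1,\dots,X_n),\qquad
 A=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
\]
For a block diagonal $C\succ0$, let $v(C)$ be the largest value of a centered Gaussian vector whose covariance $\Sigma$ has the same diagonal blocks as $C$. Such a vector has value $\frac12(\tr(A\Sigma)+\ln\det\Sigma-\ln\det C)$. By strict concavity there is a unique maximizer $\Sigma\succ0$, characterized by the condition that $A+\Sigma^{-1}$ is block diagonal. If $\Lambda$ is block diagonal and $\Lambda\succ A$, then
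\[
 \ln\det\Sigma\leq\tr((\Lambda-A)\Sigma)-\ln\det(\Lambda-A)-N,
\]
with equality when $\Lambda=A+\Sigma^{-1}$. Hence, minimizing over such $\Lambda$,
\begin{equation}\label{eq:dual}
 2v(C)=\min_\Lambda\Psi(\Lambda,C),\qquad\Psi(\Lambda,C)=\tr(\Lambda C)-\ln\det C-\ln\det(\Lambda-A)-N .
\end{equation}
Let $\Sigma^\circ$ be the maximizer for $C=I$, let $\Lambda^\circ=A+(\Sigma^\circ)^{-1}$, and define the weights
\begin{equation}\label{eq:weights}
 P_i=\Lambda_i^\circ-I_{d_i}.
\end{equation}
They are positive semi-definite, because $\Lambda_i^\circ=((\Sigma^\circ)^{-1})_{ii}\succeq(\Sigma^\circ_{ii})^{-1}=I_{d_i}$.

\begin{lemma}\label{lem:gauss}
For every block diagonal $C\succ0$ we have $v(C)\geq v(I)+\sum_i\mcS_{P_i}(\mcN(0,C_i))$.
\end{lemma}

\begin{proof}
Write $P_i=\sum_jc_{ij}V_{ij}V_{ij}^\top$, where $c_{ij}\geq0$ are the eigenvalue gaps in \eqref{eq:SP} and $V_{ij}$ contains $j$ leading orthonormal eigenvectors. By \eqref{eq:hE} and \eqref{eq:dual}, we must show that
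\[
 \Phi(\Lambda,C)=\Psi(\Lambda,C)+\sum_{i,j}c_{ij}\ln\det(V_{ij}^\top C_i^{-1}V_{ij})
\]
is minimized at $(\Lambda^\circ,I)$. This is a critical point: the gradient in $\Lambda_i$ is $I-\Sigma^\circ_{ii}=0$, and the gradient in $C_i$ is $\Lambda_i^\circ-I-P_i=0$.

We use the following facts on positive definite matrices \cite[Ch.~4 and 6]{Bhatia}. Let $F\#_tF'=F^{1/2}(F^{-1/2}F'F^{-1/2})^tF^{1/2}$ and $\#=\#_{1/2}$. The geometric mean $F\#F'$ is the largest symmetric $Y$ such that $\left(\begin{smallmatrix}F&Y\\Y&F'\end{smallmatrix}\right)\succeq0$. It commutes with inversion, has determinant $\sqrt{\det F\det F'}$, and satisfies $(F\#_sF')\#(F\#_tF')=F\#_{(s+t)/2}F'$.

Take two admissible pairs $(\Lambda,C)$ and $(\Lambda',C')$. The means $\Lambda^\#=\Lambda\#\Lambda'$ and $C^\#=C\#C'$ are block diagonal. We claim that $\Lambda^\#\succ A$ and that each term of $\Phi(\Lambda^\#,C^\#)$ is at most the average of its values at the two pairs. For $-\ln\det C$ there is equality. For $\tr(\Lambda C)$, the claim follows from
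\[
 \tr\left[\begin{pmatrix}\Lambda&\Lambda^\#\\\Lambda^\#&\Lambda'\end{pmatrix}\begin{pmatrix}C&-C^\#\\-C^\#&C'\end{pmatrix}\right]\geq0 .
\]
For the terms in the sum, it follows from $V^\top(F\#F')V\preceq(V^\top FV)\#(V^\top F'V)$, which is a consequence of maximality.

The term $-\ln\det(\Lambda-A)$ is where the division into two groups is used; see \cite{Ando} for the corresponding positivity statement. Split $\Lambda=\mathrm{diag}(L,R)$ according to the groups, and let $D=L-BR^{-1}B^\top\succ0$. Define $L',R',D'$ in the same way, and put $Y=D\#D'+B(R\#R')^{-1}B^\top$. Then
\[
 \begin{pmatrix}L&Y\\Y&L'\end{pmatrix}
 =\begin{pmatrix}D&D\#D'\\D\#D'&D'\end{pmatrix}
 +\begin{pmatrix}BR^{-1}B^\top&B(R\#R')^{-1}B^\top\\B(R\#R')^{-1}B^\top&BR'^{-1}B^\top\end{pmatrix}\succeq0,
\]
so $Y\preceq L\#L'$. Thus the Schur complement of $R\#R'$ in $\Lambda^\#-A$ is at least $D\#D'$. This gives $\Lambda^\#\succ A$ and
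\[
 \det(\Lambda^\#-A)\geq\det(R\#R')\det(D\#D')=\sqrt{\det(\Lambda-A)\det(\Lambda'-A)},
\]
which proves the claim.

Now consider the curve $(\Lambda_t,C_t)=(\Lambda^\circ\#_t\Lambda,\ I\#_tC)$ for $t\in[0,1]$. At dyadic $t$, the matrix $\Lambda_t-A$ is positive definite with determinant bounded away from zero, so it is positive definite for all $t$. The function $t\mapsto\Phi(\Lambda_t,C_t)$ is smooth and midpoint convex, and its derivative vanishes at $t=0$. Therefore $\Phi(\Lambda,C)\geq\Phi(\Lambda^\circ,I)$.
\end{proof}

\section{Derivation of the Coupling Inequalities}\label{app:coupling}

\subsection{Reduction to Gaussian marginals}

We keep the notation of Appendix~\ref{app:matrix}. For a tuple $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ of centered measures, let $\mcV(\boldsymbol\pi)$ be the supremum of $\val$ over their couplings. The independent coupling shows that $\mcV\geq0$.

\begin{proposition}\label{prop:key}
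For all centered $\pi_i\in\mcP(\R^{d_i})$, and with the weights \eqref{eq:weights},
\begin{equation}\label{eq:key}
 \mcV(\boldsymbol\pi)\geq v(I)+\sum_{i=1}^n\mcS_{P_i}(\pi_i).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\eta>0$. On centered tuples with finite second moments and finite Fisher information, define
\[
 \delta(\boldsymbol\pi)=\mcV(\boldsymbol\pi)+\sum_i\phi_i(\pi_i),\qquad
 \phi_i(\nu)=\eta\tr\big(M(\nu)+H(\nu)\big)-\mcS_{P_i}(\nu).
\]
For $\dim E=k$, the maximum entropy principle gives $h_E(\nu)\leq\frac k2\ln(\tr M(\nu)/k)$. Hence $\delta^*=\inf\delta$ is finite, and $\tr M(\pi_i)$ and $\tr H(\pi_i)$ are bounded on sublevel sets of $\delta$.

\medskip\noindent\emph{Step 1: every minimizing sequence has a subsequence converging in total variation to a minimizer.}
Let $f_i^l$ be the densities of a minimizing sequence $\boldsymbol\pi^l$. Their square roots are bounded in $W^{1,2}$, and their second moments are bounded. By Rellich's theorem, along a subsequence the square roots converge in $L^2$ and weakly in $W^{1,2}$. Thus $f_i^l\to f_i$ in $L^1$, and the limit $\boldsymbol\pi$ is centered. We check that each term of $\delta$ is lower semicontinuous along this subsequence. For $\tr M$ and $\tr H$ this follows from Fatou's lemma and weak convergence.

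For $-h_E$, let $\nu_r$ be the marginal of $\nu$ on $E^\perp$, and let $\theta>0$. Then
\[
 \Dkl\big(\nu\,\|\,\nu_r\otimes\mcN(0,\theta^{-1}I_k)\big)=-h_E(\nu)+\tfrac\theta2\tr M(\nu)_\perp-\tfrac k2(1+\ln\theta).
\]
Joint lower semicontinuity of the KL divergence gives
\[
 -h_E(\pi_i)\leq\liminf_l\big(-h_E(\pi_i^l)\big)+\tfrac\theta2\sup_l\tr M(\pi_i^l),
\]
and we let $\theta\to0$.

For $\mcV$, take any coupling $X$ of $\boldsymbol\pi$ and put $a_i=\min(1,f_i^l/f_i)$. Independently for each $i$, keep $X_i$ with probability $a_i(X_i)$, and otherwise replace it by a fresh draw from the density proportional to $(f_i^l-f_i)_+$. The result $X^l$ is a coupling of $\boldsymbol\pi^l$, and $\TC(X^l)\leq\TC(X)$ by data processing. Because $f_i^l$ and $f_i$ are both centered, the mean $b_i$ of the fresh draw is also the mean of the density proportional to $(f_i-f_i^l)_+$. (Set $b_i=0$ if $f_i^l=f_i$.) Since $\E[X_i^l\mid X]-X_i=(1-a_i(X_i))(b_i-X_i)$, we get
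\[
 \E\big\|\E[X_i^l\mid X]-X_i\big\|_2^2\leq\int\|x-b_i\|_2^2\,(f_i-f_i^l)_+\,\d x\leq\int\|x\|_2^2\,(f_i-f_i^l)_+\,\d x\longrightarrow0
\]
by dominated convergence. The blocks of $X^l$ are independent given $X$, so $\E[X_i^l(X_j^l)^\top]\to\E[X_iX_j^\top]$ for $i\neq j$. Therefore $\liminf_l\mcV(\boldsymbol\pi^l)\geq\val(X)$, as required.

\medskip\noindent\emph{Step 2: doubling.}
For independent $X_i,X_i'\sim\pi_i$, put $S_i=(X_i+X_i')/\sqrt2$ and $T_i=(X_i-X_i')/\sqrt2$. Let $\sigma_i$ be the law of $S_i$, and $\tau_i^s$ the law of $T_i$ given $S_i=s$. Exchanging $X_i$ and $X_i'$ shows that almost every $\tau_i^s$ is symmetric, hence centered. We claim that
\begin{equation}\label{eq:phi_double}
 2\phi_i(\pi_i)\geq\phi_i(\sigma_i)+\E\big[\phi_i(\tau_i^{S_i})\big].
\end{equation}
The second moment terms agree. The pair $(S_i,T_i)$ has Fisher information matrix $\mathrm{diag}(H(\pi_i),H(\pi_i))$. Hence $\E[H(\tau_i^{S_i})]=H(\pi_i)$, and $H(\sigma_i)\preceq H(\pi_i)$ because a marginal score is a conditional expectation of the joint score. For the entropies, dropping the index $i$,
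\begin{align*}
 2h(U_\perp^\top X\mid U_r^\top X)&=h(U_\perp^\top S,U_\perp^\top T\mid U_r^\top S,U_r^\top T)\\
 &=h(U_\perp^\top S\mid U_r^\top S,U_r^\top T)+h(U_\perp^\top T\mid U_r^\top T,S)\\
 &\leq h(U_\perp^\top S\mid U_r^\top S)+h(U_\perp^\top T\mid U_r^\top T,S).
\end{align*}
All terms are finite by Proposition~\ref{prop:source} and the moment bounds. The coefficients in \eqref{eq:SP} are nonnegative, so \eqref{eq:phi_double} follows.

Fix $\theta>0$, and choose a coupling $\kappa$ of $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ with $\val(\kappa)>\mcV(\boldsymbol\sigma)-\theta$. By the definition of $\delta^*$, for $\kappa$-almost every $s=(s_1,\dots,s_n)$ the measures $\tau_i^{s_i}$ have a coupling $\kappa_s$ with
\[
 \val(\kappa_s)>\delta^*-\sum_i\phi_i(\tau_i^{s_i})-\theta .
\]
These are Borel conditions on $(s,\kappa_s)$, so $\kappa_s$ can be chosen measurably by the Jankov--von Neumann theorem \cite[Thm~18.1]{Kechris}. Draw $S\sim\kappa$ and then $T\sim\kappa_S$. Each pair $(S_i,T_i)$ has its original law, so $X=(S+T)/\sqrt2$ and $X'=(S-T)/\sqrt2$ are both couplings of $\boldsymbol\pi$. We have $X^\top AX+X'^\top AX'=S^\top AS+T^\top AT$. With $\rho=\pi_1\otimes\dots\otimes\pi_n$, superadditivity of the KL divergence and the chain rule in the variables $(S,T)$ give
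\[
 \TC(X)+\TC(X')\leq\Dkl\big(\mathrm{law}(X,X')\,\|\,\rho\otimes\rho\big)=\TC(\kappa)+\E[\TC(\kappa_S)].
\]
Hence $2\mcV(\boldsymbol\pi)\geq\val(\kappa)+\E[\val(\kappa_S)]$. Adding \eqref{eq:phi_double} for all $i$ and letting $\theta\to0$, we obtain
\begin{equation}\label{eq:doubling}
 2\delta(\boldsymbol\pi)\geq\delta(\boldsymbol\sigma)+\delta^* .
\end{equation}

\medskip\noindent\emph{Step 3: a Gaussian minimizer.}
Step 1 provides a minimizer $\boldsymbol\pi$. By \eqref{eq:doubling} and induction, the laws of the normalized sums of $2^l$ independent copies form a minimizer for every $l$. By Step 1 and the central limit theorem, the tuple of Gaussians $\mcN(0,C(\pi_i))$ is a minimizer too. Lemma~\ref{lem:gauss} now gives $\delta^*\geq v(I)$. Letting $\eta\to0$ proves \eqref{eq:key} for all centered marginals with finite Fisher information.

\medskip\noindent\emph{Step 4: general marginals.}
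The measures $\pi_i^t=\pi_i*\mcN(0,tI)$ have finite Fisher information, and conditioning on the added noise shows that $h_E(\pi_i^t)\geq h_E(\pi_i)$. Thus $\mcV(\boldsymbol\pi^t)$ is at least the right-hand side of \eqref{eq:key}. As $t\to0$, nearly optimal couplings of $\boldsymbol\pi^t$ converge weakly along a subsequence to a coupling of $\boldsymbol\pi$. Their second moments converge by uniform integrability, and $\TC$ is lower semicontinuous. This proves \eqref{eq:key}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:weighted}}\label{app:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After an affine change of variables in each block, we may assume that all vectors are centered and that $\Gamma_i=I$. Then $\mcS_P(\pi_i)\geq0$ for all $P\succeq0$. Showing the dependence on $B$, Proposition~\ref{prop:key} gives $\mcV_B(\boldsymbol\pi)\geq v_B(I)$ for every $B$. Define
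\[
 \mathcal R(K)=\inf\big\{\TC(X):X\text{ is a coupling of }\boldsymbol\pi,\ \E[X_{\leq p}X_{>p}^\top]=K\big\}.
\]
The set of couplings is convex and weakly compact. On it the cross-covariance is affine and continuous, and $\TC$ is convex and lower semicontinuous. So $\mathcal R$ is convex and lower semicontinuous, $\mathcal R(0)=0$, and the infimum is attained whenever it is finite. The Legendre transform of $\mathcal R$ is $B\mapsto\mcV_B(\boldsymbol\pi)$. Let $G$ have covariance $\Sigma\succ0$, and let $K=\E[G_{\leq p}G_{>p}^\top]$. By the Fenchel--Moreau theorem,
\[
 \mathcal R(K)=\sup_B\big\{\tr(B^\top K)-\mcV_B(\boldsymbol\pi)\big\}\leq\sup_B\big\{\tr(B^\top K)-v_B(I)\big\}\leq\TC(G)<\infty,
\]
where we used that $G$ competes in the definition of $v_B(I)$. This provides the coupling. If $\Sigma$ is singular, then $\TC(G)=\infty$. We apply the result to $(1-t)\Sigma+tI$ and take a weak limit point of the couplings as $t\to0$.
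\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
Center the measures, and apply Proposition~\ref{prop:key} with $n=2$ and the matrix $B/\varepsilon$. Let $s_j$ be the singular values of $B$, and define $\varrho_j\in[0,1)$ by $\varrho_j/(1-\varrho_j^2)=s_j/\varepsilon$. In the singular bases of $B$, the off-diagonal block of $\Sigma^\circ$ is diagonal with entries $\varrho_j$, as one checks by inverting $2\times2$ matrices. In the same bases, $\varepsilon P_1$ and $\varepsilon P_2$ are diagonal with entries $s_j\varrho_j$, padded with zeros, and these entries are ordered like the $s_j$. Dropping $\TC\geq0$ gives
\[
 \max\tr\big(B^\top\Cov(X_1,X_2)\big)\geq\sum_j\Big(s_j\varrho_j+\frac\varepsilon2\ln(1-\varrho_j^2)\Big)+\mcS_{\varepsilon P_1}(\pi)+\mcS_{\varepsilon P_2}(\nu).
\]
For $s_j>0$ we have $1-\varrho_j^2=\varepsilon\varrho_j/s_j$ and $\varrho_j\to1$ as $\varepsilon\to0$. The limit is the stated inequality.
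\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:gelbrich}}\label{app:gelbrich}

Replacing a coupling of two Gaussians by the Gaussian vector with the same moments preserves its quadratic cost and does not increase its mutual information. So $\OT_\varepsilon(\gamma_\pi,\gamma_\nu)$ is an infimum over jointly Gaussian $(G_1,G_2)$. The coupling given by Theorem~\ref{thm:main} satisfies
\[
 \E\|X_1-X_2\|_2^2=\E\|G_1-G_2\|_2^2+\tr\Delta(\pi)+\tr\Delta(\nu),
\]
which proves \eqref{eq:entropic}. The Gaussian cross-covariances are the matrices $H(\pi)^{-1/2}RH(\nu)^{-1/2}$ with $R$ a contraction. Maximizing their trace gives \eqref{eq:gelbrich}.

Equality clearly holds for Gaussians. Conversely, let $\pi_0$ and $\nu_0$ be the images of $\pi$ and $\nu$ under $H(\pi)^{1/2}$ and $H(\nu)^{1/2}$. They have Fisher information $I_d$, so they dominate $I_d$. Apply Proposition~\ref{prop:weighted} to them with the invertible matrix $B=H(\pi)^{-1/2}H(\nu)^{-1/2}$. Equality in \eqref{eq:gelbrich} forces $h_{\R^d}(\pi_0)=h_{\R^d}(\nu_0)=0$. The deficit of $\pi_0$ in the Gaussian LSI is $\frac12(\tr H(\pi_0)-d)+h_{\R^d}(\pi_0)$, so it vanishes. By Carlen's theorem \cite{Carlen}, only translates of $\mcN(0,I_d)$ have zero deficit. The same applies to $\nu_0$.

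If $H(\pi)\preceq F_1$ then $\pi$ dominates $F_1^{-1}$, and likewise for $\nu$. Theorem~\ref{thm:main} thus gives the upper bound in \eqref{eq:sharp}. For the lower bound, let $t\in(0,1)$, $t_1=t$, $t_2=t^2$, and
\[
 X_i=m_i+G_i+\zeta_i,\qquad\zeta_i=t_i^{-1/2}\beta_iG_i',
\]
where $G_i\sim\mcN(0,F_i^{-1})$, $G_i'\sim\mcN(0,C_i-F_i^{-1})$ and $\beta_i\sim\mathrm{Bernoulli}(t_i)$ are independent. Then $X_i$ has covariance $C_i$, and $H(X_i)\preceq F_i$ since convolution decreases Fisher information. Any coupling of the laws of $X_1$ and $X_2$ lifts to a coupling of $(G_1,\zeta_1)$ and $(G_2,\zeta_2)$. We have $\|\zeta_i\|_{L^q}=O(t_i^{1/q-1/2})$. H\"older's inequality with exponents $4$ and $4/3$ shows that $\E\langle G_1,\zeta_2\rangle$, $\E\langle\zeta_1,G_2\rangle$ and $\E\langle\zeta_1,\zeta_2\rangle$ are all $O(t^{1/4})$. Hence
\[
 \tr\Cov(X_1,X_2)\leq\|F_1^{-1/2}F_2^{-1/2}\|_*+O(t^{1/4})
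\]
uniformly over couplings, and we let $t\to0$.\qed

\subsection{Proofs for Section~\ref{sec:DR}}\label{app:DR}

All three theorems use a conditional form of Proposition~\ref{prop:weighted}.

\begin{lemma}\label{lem:conditional}
Let $\pi^Z$ and $\nu^Z$ be probability measures depending measurably on a random vector $Z$. Suppose that their second moments are integrable and that $\bar H_1=\E[H(\pi^Z)]$ and $\bar H_2=\E[H(\nu^Z)]$ are finite. For every $B$ there are $X_1,X_2$, with conditional laws $\pi^Z,\nu^Z$ given $Z$, such that
\[
 \E\tr\big(B^\top\Cov(X_1,X_2\mid Z)\big)\geq\big\|\bar H_1^{-1/2}B\bar H_2^{-1/2}\big\|_* .
\]
\end{lemma}

\begin{proof}
By linear changes of variables we may assume $\bar H_1=I$ and $\bar H_2=I$. Optimal couplings can be chosen measurably in $Z$ \cite[Cor.~5.22]{Villani}. Apply Proposition~\ref{prop:weighted} for each value of $Z$ and average. Both entropy terms have nonnegative expectation by Proposition~\ref{prop:source}.
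\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $Z=U_r^\top X$. The conditional laws of $U_\perp^\top X$ and $U_\perp^\top X'$ have average Fisher information $H_\perp$ and $H'_\perp$. Couple them as $(X_1,X_2)$ by Lemma~\ref{lem:conditional} with $B=Q_\perp$. Then $U_rZ+U_\perp X_1\sim\pi$ and $U_rZ+U_\perp X_2\sim\piKL(U_r)$. Since $X$ and $X'$ are independent given $Z$, the cost of this coupling is $\E\|X-X'\|_Q^2-2\E\tr(Q_\perp\Cov(X_1,X_2\mid Z))$. This proves \eqref{eq:general_ref}.

For $\mu=\mcN(0,I_d)$, the vector $U_\perp^\top X'$ is standard Gaussian and independent of $X$, which gives \eqref{eq:JW}. Next, $M_\perp\succeq(H^{-1})_\perp\succeq H_\perp^{-1}$, so
\[
 D=M_\perp+I-2H_\perp^{-1/2}\succeq(I-H_\perp^{-1/2})^2\succeq0 .
\]
The nuclear norm is at least the trace, so $\mcJ_W(U_r)\leq\tr(Q_\perp D)\leq\lambda_1(Q_\perp)\tr D$. Finally, $2-2t^{-1/2}\leq\ln t$ gives $\tr D\leq2\mcJ_\KL^\downarrow(U_r)$.
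\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The measures \eqref{eq:ridge} are the laws of $\widetilde X=U_r\Theta+U_\perp G$, where $G\sim\mcN(0,I_{d-r})$ is independent of $\Theta$ and $\Theta$ has a density. Adding a small Gaussian noise to $\Theta$ shows that the infimum is unchanged if $\Theta$ ranges over all square integrable vectors. Let $\Pi=Q^{-1}Q_r$ be the $Q$-orthogonal projector onto the range of $U_r$, so that
\begin{equation}\label{eq:pyth}
 \|x-U_r\theta\|_Q^2=x^\top\bar Qx+\|\Pi x-U_r\theta\|_Q^2,\qquad\|\Pi x\|_Q^2=x^\top Q_rx .
\end{equation}

\emph{First inequality.} For any coupling of $X\sim\pi$ and $\widetilde X$, put $K=\E[XG^\top]$. Then $KK^\top\preceq C$, that is, $K^\top C^{-1}K\preceq I$. The vector $X-KG-U_r\Theta$ is uncorrelated with $G$. By \eqref{eq:pyth},
\begin{align*}
 \E\|X-\widetilde X\|_Q^2&=\E\|(K-U_\perp)G\|_Q^2+\E\|X-KG-U_r\Theta\|_Q^2\\
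 &\geq\tr\big((K-U_\perp)^\top Q(K-U_\perp)\big)+\tr\big(\bar Q(M-KK^\top)\big).
\end{align*}
Expanding gives the expression in \eqref{eq:program} at $K$, with $F=C^{-1}$.

\emph{Second inequality.} By continuity it suffices to bound the infimum by the expression in \eqref{eq:program} at each $K$ with $K^\top HK\prec I$. For small $t>0$ we have $\Gamma=KK^\top+tI_d\prec H^{-1}$, so $\Omega=\Gamma^{-1}-H\succ0$. Introduce the auxiliary observation $Z=\Omega^{1/2}X+\xi$, with $\xi\sim\mcN(0,I_d)$ independent of $X$. The score of the law $\pi^Z$ of $X$ given $Z$ is the score of $\pi$ plus $\Omega^{1/2}\xi$. Also, $\E[X\mid Z]$ is at least as accurate as the best affine estimator. Therefore
\[
 \E[H(\pi^Z)]=H+\Omega=\Gamma^{-1},\qquad\E[\Cov(X\mid Z)]\preceq(C^{-1}+\Omega)^{-1}.
\]
Apply Lemma~\ref{lem:conditional} with $\nu^Z=\mcN(0,I_{d-r})$ and $B=QU_\perp$. It gives a standard Gaussian $G$, independent of $Z$, with
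\[
 \E\langle X,QU_\perp G\rangle\geq\|\Gamma^{1/2}QU_\perp\|_*\geq\tr(U_\perp^\top QK),
\]
since $\Gamma^{-1/2}K$ is a contraction. The vector $\widetilde X=\Pi\,\E[X\mid Z]+U_\perp G$ is admissible, and \eqref{eq:pyth} yields
\[
 \E\|X-\widetilde X\|_Q^2\leq\tr(\bar QM)+\tr\big(Q_r(C^{-1}+\Omega)^{-1}\big)+\tr Q_\perp-2\tr(U_\perp^\top QK).
\]
It remains to observe that, as $t\to0$,
\[
 (C^{-1}+\Omega)^{-1}=\Gamma\big(I-(H-C^{-1})\Gamma\big)^{-1}\longrightarrow K\big(I-K^\top(H-C^{-1})K\big)^{-1}K^\top .
\]

\emph{Third inequality.} Take $K=U_\perp H_\perp^{-1/2}O$, with the orthogonal matrix $O$ chosen so that $\tr(U_\perp^\top QK)=\|H_\perp^{-1/2}Q_\perp\|_*$. Then $K^\top HK=I$ and
\[
 K\big(I-K^\top(H-C^{-1})K\big)^{-1}K^\top=U_\perp\big((C^{-1})_\perp\big)^{-1}U_\perp^\top\preceq U_\perp M_\perp U_\perp^\top .
\]
Since $\bar QU_r=0$, we also have $\tr(\bar QM)=\tr(\bar QU_\perp M_\perp U_\perp^\top)$. Substituting in \eqref{eq:program} and using $\bar Q+Q_r=Q$ gives $\mcJ_W(U_r;H)\leq\mcJ_W(U_r)$.
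\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:datafree}]
We have $\E_Y[M(\pi^Y)]=I_d$. Integration by parts gives
\[
 H(\pi^y)=\E_{\pi^y}[\nabla\ln\ell^y\,(\nabla\ln\ell^y)^\top]+2I_d-M(\pi^y),
\]
so $\E_Y[H(\pi^Y)]=I_d+\Hdf$. Repeating the proof of Theorem~\ref{thm:explicit} with $Z=(Y,U_r^\top X)$ proves \eqref{eq:datafree}. With $Q=I_d$ and the leading eigenvectors, this is \eqref{eq:intro_df}.

For the matching lower bound, take $Y=\Hdf^{1/2}X+\xi$ with independent $\xi\sim\mcN(0,I_d)$. This model has diagnostic matrix $\Hdf$ and posterior covariance $C=(I_d+\Hdf)^{-1}$. If $K^\top C^{-1}K\preceq I$, then by eigenvalue interlacing
\[
 \tr(U_\perp^\top K)\leq\|C^{1/2}U_\perp\|_*\leq\sum_{k>r}\big(1+\lambda_k(\Hdf)\big)^{-1/2}.
\]
Apply the first inequality of \eqref{eq:twosided} to $\pi^Y$ with $Q=I_d$, drop the nonnegative term containing $Q_r$, and average over $Y$. For every $U_r$, the expected error is at least $2(d-r)-2\sum_{k>r}(1+\lambda_k(\Hdf))^{-1/2}$, which is \eqref{eq:intro_df}.
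\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AMMN} N.~Alon, K.~Makarychev, Y.~Makarychev, and A.~Naor, \emph{Quadratic forms on graphs}, Invent. Math., 163 (2006).

\bibitem{Ando} T.~Ando, \emph{Geometric mean and norm Schwarz inequality}, Ann. Funct. Anal., 7 (2016).

\bibitem{AC} E.~Aras and T.~A. Courtade, \emph{Entropy inequalities and Gaussian comparisons}, preprint, 2022.

\bibitem{BWO} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, \emph{Information constrained optimal transport: From Talagrand, to Marton, to Cover}, IEEE Trans. Inform. Theory, 69 (2023).

\bibitem{BHH} R.~Baptista, B.~Hosseini, and A.~W. Hsu, \emph{Approximating measures on function spaces: Transport and truncation}, arXiv:2609.17802, 2026.

\bibitem{Bhatia} R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

\bibitem{BGG} F.~Bolley, I.~Gentil, and A.~Guillin, \emph{Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp--Lieb inequalities}, Ann. Probab., 46 (2018).

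\bibitem{Carlen} E.~A. Carlen, \emph{Superadditivity of Fisher's information and logarithmic Sobolev inequalities}, J. Funct. Anal., 101 (1991).

\bibitem{CFM} T.~A. Courtade, M.~Fathi, and D.~Mikulincer, \emph{Stochastic proof of the sharp symmetrized Talagrand inequality}, C. R. Math., 362 (2024).

\bibitem{CW} T.~A. Courtade and E.~Wang, \emph{Generalized Blaschke--Santal\'o-type inequalities, without symmetry restrictions}, preprint, 2025.

\bibitem{CuiZahm} T.~Cui and O.~Zahm, \emph{Data-free likelihood-informed dimension reduction of Bayesian inverse problems}, Inverse Problems, 37 (2021).

\bibitem{Dembo} A.~Dembo, \emph{Information inequalities and uncertainty principles}, technical report, Stanford University, 1990.

\bibitem{Fathi} M.~Fathi, \emph{A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure}, Electron. Commun. Probab., 23 (2018).

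\bibitem{Gelbrich} M.~Gelbrich, \emph{On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces}, Math. Nachr., 147 (1990).

\bibitem{GengNair} Y.~Geng and C.~Nair, \emph{The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages}, IEEE Trans. Inform. Theory, 60 (2014).

\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Krivine} J.-L. Krivine, \emph{Constantes de Grothendieck et fonctions de type positif sur les sph\`eres}, Adv. Math., 31 (1979).

\bibitem{LCLMZ} M.~T.~C. Li, T.~Cui, F.~Li, Y.~Marzouk, and O.~Zahm, \emph{Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities}, arXiv:2406.13036, 2024.

\bibitem{Lieb} E.~H. Lieb, \emph{Gaussian kernels have only Gaussian maximizers}, Invent. Math., 102 (1990).

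\bibitem{NT1} S.~Nakamura and H.~Tsuji, \emph{A generalized Legendre duality and Gaussian saturation}, preprint, 2024.

\bibitem{NT2} S.~Nakamura and H.~Tsuji, \emph{The Gaussian correlation inequality for centered convex sets and the case of equality}, preprint, 2025.

\bibitem{SVY} S.~Sra, N.~K. Vishnoi, and O.~Y{\i}ld{\i}z, \emph{On geodesically convex formulations for the Brascamp--Lieb constant}, in APPROX/RANDOM, 2018.

\bibitem{Stam} A.~J. Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control, 2 (1959).

\bibitem{Talagrand} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996).

\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{ZCLSM} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk, \emph{Certified dimension reduction in nonlinear Bayesian inverse problems}, Math. Comp., 91 (2022).

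\end{thebibliography}

\end{document}
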